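# The Price of the Horizon in Quadrature Predictions for Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability guarantees for controllers acting on Gaussian process (GP) dynamics rest on multi-step predictions, which can be computed by normalized numerical quadrature. The available error bounds deteriorate with the time horizon or with the mixing time. The latter can be exponential in $1/\sigma^2$, where $\sigma$ is the scale of the predictive standard deviation. We ask how many nodes a long horizon really costs. For analytic dynamics in $D$ dimensions, we show that the smallest rule that guarantees total variation error $\delta$ at all times up to $T\le\infty$ has
$$\Theta\Big(\sigma^{-D}\log^{D/2}\frac{\min\{T,1/\sigma\}}{\delta}\Big)$$
nodes. Thus, the horizon has a price, but this price stops growing at $T\approx1/\sigma$, however slowly the system mixes. Composed Gaussian product rules attain the bound, and no choice of nodes and positive weights beats it. For dynamics that are only Lipschitz, polynomially many nodes in $1/\sigma$ suffice for all horizons.

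**Keywords:** Stability, Gaussian Process, Numerical Quadrature, Markov Chain, Metastability

## 1. Introduction

A GP forward model and a control policy define a Markov chain with Gaussian transitions. To certify the controller, one needs the probability that this chain is in a target region at a given time. Vinogradska et al. (2017) compute it by numerical quadrature, with an error bound that grows exponentially with the horizon. They also show that the exact chain and its approximation both have limiting distributions, but they obtain no bound on the distance between the two.

The obstacle is slow mixing. Consider the scalar system with mean $\tanh(2x)$ and standard deviation $\sigma$. It has two attractors, and switching between them takes at least $e^{c/\sigma^2}$ steps on average. Errors seem free to accumulate over all these steps. Standard arguments therefore ask for an exponentially small error per step, and a more confident model becomes much harder to certify.

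In this paper, we determine how the number of quadrature nodes depends on the horizon. The answer has two sides. Firstly, errors accumulate only up to a polynomial in $1/\sigma$. The proof relies on normalizing the transition matrix, which Vinogradska et al. (2017) recommend as a practical measure. Secondly, errors do accumulate over polynomially many steps, for every rule. In particular, a fixed number of nodes per standard deviation is not enough for all horizons. The two sides match up to constant factors (Theorem 15).

After reviewing related work, we state the problem, and Section 2 fixes the model classes. Section 3 proves a perturbation bound for chains on continuous state spaces. Section 4 applies it to quadrature, and Section 5 proves the lower bound. Section 6 concludes.

### 1.1 Related Work

Normalized quadrature chains go back at least to Tauchen and Hussey (1991). Beckers and Hirche (2016) compute equilibrium distributions of GP state space models by numerical integration. Formal abstractions of stochastic systems come with explicit error bounds that in general grow with the horizon (Abate et al., 2014; Soudjani and Abate, 2015).

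Bounds that are uniform in time typically multiply the one-step error by the mixing time (Mitrophanov, 2005; Rudolf et al., 2024), or by its square root for certain Gibbs samplers (Lin et al., 2026). In our setting, such bounds require exponentially many nodes for Lipschitz dynamics. For analytic dynamics, they lead to order $\sigma^{-2D}$ nodes, even when combined with our Lemma 8. Similarly, Braverman et al. (2012, 2015) compute invariant measures under Gaussian noise with local expansions whose degree is polynomial in $1/\sigma$. We need only logarithmic degree.

Mixing times can be avoided for relative perturbations of finite chains. O'Cinneide (1993) bounds the change of the stationary distribution by a multiple of the relative error times the number of states; see also Thiede et al. (2015). Zhang et al. (2022) obtain such a bound for cumulative rewards. We build on this idea, but we need distributions at a single time, and our exact chain has a continuum of states. We are not aware of an earlier lower bound on the number of nodes that grows with the horizon.

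Our proofs borrow the splitting technique of Nummelin (1978), the invariant convex sets of Dmitriev and Dynkin (1946), and the passage from mean square to pointwise bounds for exponential sums (Borwein and Erdélyi, 2000). Lemma 11 uses test functions like those of Cohn and Elkies (2003); for related limits on Gaussian mixtures, see Wu and Verdú (2010). The time reversal in Lemma 14 is inspired by thermodynamic uncertainty relations (Barato and Seifert, 2015).

### 1.2 Problem Statement

Let $m_d(x)$ and $s_d(x)$ be the GP predictive mean and standard deviation of output $d$ at the input $(x,\pi(x))$, where $\pi$ is the policy. The closed loop is the Markov kernel $P$ on $\mathbb R^D$ with density
$$p(x,y)=\prod_{d=1}^D\mathcal N\big(y_d;\,m_d(x),\,s_d(x)^2\big).$$
A *rule* is a measure $W=\sum_{j=1}^Nw_j\delta_{\xi_j}$ with positive weights. Its normalized kernel is
$$A(x,dy)=\frac{p(x,y)\,W(dy)}{Z_A(x)},\qquad Z_A(x)=\int p(x,y)\,W(dy).$$
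The prediction for time $t$ from the starting state $x$ is the Gaussian mixture $A^{t-1}P(x,\cdot)$. This is the normalized form of Equations (16) and (17) of Vinogradska et al. (2017).

For a signed or complex kernel, let $\|\cdot\|$ be the supremum over $x$ of the total variation norm of its rows. The error up to the horizon $T\le\infty$ is
$$\operatorname{err}_T(W,P)=\sup_{t\in\mathbb N,\ 1\le t\le T}\|A^{t-1}P-P^t\|.$$
Letting $t\to\infty$ shows that $\operatorname{err}_\infty$ also bounds the distance between the two limiting distributions. We seek the smallest rule with $\operatorname{err}_T\le\delta$ on a whole class of dynamics.

## 2. Preliminaries

In this section, we define the classes of dynamics and recall some standard facts. We write $|x|$ for the maximum norm and $|x|_2$ for the Euclidean norm. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $D$.

### 2.1 Classes of GP Dynamics

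**Definition 1** *Let $0<\sigma\le1$, $K\ge1$, $\Lambda\ge1$ and $0<\rho\le1/3$. Consider the bounds*
$$|m_d|\le1,\qquad|\log(s_d/\sigma)|\le\log K,\qquad d=1,\dots,D.\tag{1}$$
*The* Lipschitz class *$\mathcal L$ contains all $P$ for which (1) holds on $\mathbb R^D$ and $m_d$, $\log s_d$ are $\Lambda$-Lipschitz. The* analytic class *$\mathcal G$ contains all $P$ for which these functions extend holomorphically to $\{|\operatorname{Im}x|<\rho\}$ and satisfy (1) there. Let $N(\sigma,\delta,T)$ be the least number of nodes of a rule $W$ with $\operatorname{err}_T(W,P)\le\delta$ for all $P\in\mathcal G$.*

Take a stationary GP with zero prior mean and finitely many noisy observations. Its posterior mean is bounded, and its posterior variance is bounded away from zero. Hence, (1) holds for some $\sigma,K$ after rescaling the state. A Lipschitz covariance function and a Lipschitz policy give dynamics in $\mathcal L$. The squared exponential covariance and a linear or tanh-saturated policy give dynamics in $\mathcal G$ for small enough $\rho$.

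### 2.2 Markov Kernels and Entropy

We call a Markov kernel $M$ *$\beta$-minorized* if $M(x,\cdot)\ge\beta\nu$ for one probability measure $\nu$ and all $x$. Then $M$ contracts signed measures of mass zero by the factor $1-\beta$. Telescoping gives, for every Markov kernel $M'$,
$$\sup_t\|M'^t-M^t\|\le\|M'-M\|/\beta.\tag{2}$$
We also use Pinsker's inequality $\|\mu-\nu\|^2\le2\operatorname{KL}(\mu\|\nu)$ and the logarithmic Sobolev inequality of Gross (1975). For a Gaussian density $\psi$ with covariance $I/2$ and a smooth positive density $r$, the latter states that $\operatorname{KL}(r\|\psi)\le\frac14\int|\nabla\log(r/\psi)|_2^2\,r$.

## 3. Relative Perturbations on Continuous State Spaces

In this section, we bound the effect of small relative errors on all powers of a Markov kernel. The kernels are assumed to have jointly measurable densities with respect to a common measure.

### 3.1 Harnack Partitions

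The following notion replaces the number of states.

**Definition 2** *A* Harnack partition *of size $n$ for $M$ is a measurable partition $Y_1,\dots,Y_n$ of the state space such that $M(x,\cdot)\le2M(x',\cdot)$ whenever $x,x'$ lie in the same set.*

We will perturb the rows in one set at a time. Thus, let $S$ be a Markov kernel and let $\nu_1,\dots,\nu_n$ be probability measures with
$$\nu_i/4\le S(x,\cdot)\le3\nu_i\qquad(x\in Y_i).\tag{3}$$
Let $E$ be a signed kernel with $E1=0$ and $|E|\le1_{Y_1}S$. We show that the powers of $S_\zeta=S+\zeta E$ stay bounded for small *complex* $\zeta$. The Schwarz lemma then controls their dependence on $\zeta$.

Put $\chi=\frac141_{Y_1}$, $\nu=\nu_1$ and $U=S-\chi\otimes\nu$. Then $U\ge0$ and $U1=1-\chi$. For complex $z$ with $|z|<1$, define
$$v=(I-zU)^{-1}\chi,\qquad F(z)=z\,\nu(v).$$
Since $\sum_sU^s\chi\le1$, we have $|v|\le1$ and $|F|<1$.

### 3.2 The Perturbation Bound

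The first lemma limits the cancellation in the average $1-F=\nu(1-zv)$.

**Lemma 3** *For $|z|<1$, we have $\nu(|1-zv|)\le4n\,|1-F(z)|$.*

**Proof** By continuity, assume $z=|z|e^{i\theta}\neq0$ with $\theta/\pi$ irrational. Define
$$h_0(\varphi)=\max\Big\{0,\ \sup_x\operatorname{Re}\big(zv(x)e^{-i\varphi}\big)\Big\},\qquad h=\max\{h_0,\cos\},\qquad d=\arccos h.$$
The function $d$ is 1-Lipschitz, as it is an infimum of functions $\arccos\operatorname{Re}(we^{-i\varphi})$ with $|w|\le1$. The identity $v=\chi+zUv$ expresses $v(x)$ as an average of $1$ and of values of $zv$. Hence, $h_0(\varphi)\le h(\varphi-\theta)$.

The set $\mathcal I=\{\cos\varphi>h_0(\varphi)\}$ contains $0$ and consists of the directions of an open convex cone in the right half-plane. So it is an arc $(-\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\le\pi/2$. Outside $\mathcal I$ we have $h=h_0$, and therefore
$$d(\varphi)\ge d(\varphi-\theta)\qquad(\varphi\notin\mathcal I).$$
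Start at a maximizer of $d$ and rotate repeatedly by $\theta$ until the result lies in $\mathcal I$. This yields $\varphi_1\in\mathcal I$ with $d(\varphi_1-\theta)=\max d$. At the endpoints of $\mathcal I$ we have $h=\cos$, so $d(\alpha_2-\theta)\le\alpha_2$ and $d(-\alpha_1-\theta)\le\alpha_1$. The Lipschitz property gives
$$\max d\le2\alpha_2-\varphi_1,\qquad\max d\le2\alpha_1+\varphi_1.$$
Thus, $\max d\le\alpha:=\alpha_1+\alpha_2$.

Next, we bound $\max d$ from below. Put $a_1=1$ and $a_i=z\nu_i(v)$ for $i>1$. By (3), $|v-a_i/4|\le3/4$ on $Y_i$. Some direction $\varphi$ makes an angle of at least $\pi/(n+1)$ with $1$ and with every nonzero $za_i$. There, $h(\varphi)\le\frac34+\frac14\cos\frac\pi{n+1}$. It follows that
$$\sin\frac\alpha2\ge\frac12\sin\frac\pi{2n+2}\ge\frac1{4n}.$$
Finally, $\operatorname{Re}((1-zv(x))e^{-i\varphi})\ge0$ for all $x$ and all $\varphi\in\mathcal I$. The values of $1-zv$ therefore lie in a sector of opening $\pi-\alpha$. Their projections onto its bisector are at least $\sin(\alpha/2)|1-zv|$. Integrating against $\nu$ proves the claim. ■

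**Lemma 4** *If $|\zeta|\le1/(200n)$, then $\|S_\zeta^t\|\le150n$ for all $t$.*

**Proof** Let $U_\zeta=U+\zeta E$. Since $|E|\le12\,\chi\otimes\nu$, we have $|U_\zeta|\le\bar U:=U+\frac12\chi\otimes\nu$. Moreover, $\bar U1=1-\chi/2$ implies
$$\bar U^t1+\tfrac12\sum_{s<t}\bar U^s\chi=1.\tag{4}$$
Fix a function $f$ with $|f|\le1$ and put $b_t=\nu S_\zeta^tf$. From $S_\zeta=U_\zeta+\chi\otimes\nu$ and (4), we get
$$S_\zeta^tf=U_\zeta^tf+\sum_{s<t}b_{t-1-s}\,U_\zeta^s\chi,\qquad|S_\zeta^tf|\le\max\Big\{1,\ 2\max_{s<t}|b_s|\Big\}.\tag{5}$$

*A mean square bound.* Applying $\nu$ to (5) yields
$$\sum_tb_tz^t=\frac{1-F}{1-F_\zeta}\cdot\frac{G}{1-F},\qquad G=\sum_tz^t\,\nu U_\zeta^tf,\qquad F_\zeta=z\,\nu(I-zU_\zeta)^{-1}\chi.$$
The resolvent identity and $E1=0$ give $F_\zeta-F=\zeta z\,\nu(I-zU_\zeta)^{-1}E(zv-1)$. By Lemma 3 and (4),
$$|F_\zeta-F|\le96n|\zeta|\,|1-F|\le\tfrac12|1-F|.$$
So the first factor above is bounded by $2$ on the unit disk.

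The case $\zeta=0$, $f=\chi$ shows that $1/(1-F)=1+\sum_sz^{s+1}\nu S^s\chi$. Since $S=\bar U+\frac12\chi\otimes\nu$, the coefficient of $z^t$ in $G/(1-F)$ has modulus at most
$$\nu\bar U^t1+\sum_{s<t}(\nu S^s\chi)(\nu\bar U^{t-1-s}1)\le2\,\nu S^t1=2.$$
Truncating this series at degree $t$ does not affect $b_0,\dots,b_t$. Parseval's identity now gives
$$\sum_{s\le t}|b_s|^2\le16(t+1).\tag{6}$$

*A pointwise bound.* Put $a=150n$ and $q=\lceil9\log a\rceil$, so that $q\le47n$ and $a^2(4/5)^q\le1$. The kernel $V=S_\zeta-\frac14\sum_i1_{Y_i}\otimes\nu_i$ has norm at most $4/5$, and $S_\zeta^q-V^q$ has rank at most $nq$.

Assume $\|S_\zeta^s\|\le a$ for all $s\le t$. We claim that $|b_t|\le9\sqrt{nq}$. Since $9\sqrt{nq}\le a/2$, the lemma then follows from (5) by induction.

For $t<2q$, the claim follows from (6). Otherwise, let $J=t-q+1$ and consider the $J\times J$ matrix with entries
$$b_{j+k+q}=\nu S_\zeta^j\,S_\zeta^q\,S_\zeta^kf,\qquad0\le j,k<J.$$
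By (6), each row has squared norm at most $16(2t-q+1)\le48J$, so the Frobenius norm is at most $7J$. Subtract the entries $\nu S_\zeta^jV^qS_\zeta^kf$, which have modulus at most $1$. The result has rank at most $nq$ and Frobenius norm at most $8J$, hence nuclear norm at most $8J\sqrt{nq}$. The nuclear norm bounds the sum along the antidiagonal $j+k=J-1$. Thus, $J|b_t|\le8J\sqrt{nq}+J$, as claimed. ■

We can now state the perturbation bound. A small absolute error is allowed in addition to the relative one.

**Theorem 5** *Let $M$ be $\beta$-minorized with a Harnack partition of size $n$. Let $M'$ be a Markov kernel with $|M'-M|\le\varepsilon M+\Xi$, where $\Xi\ge0$ and $\|\Xi\|\le\eta$. Then*
$$\sup_t\|M'^t-M^t\|\le Cn^3\varepsilon+4\eta/\beta.$$

**Proof** First, let $\Xi=0$ and $0<\varepsilon\le1/2$. Choose $\nu_i$ as any row of $M$ from $Y_i$. Replace the rows of $M$ by those of $M'$ on one set at a time. Every intermediate kernel satisfies (3), and each replacement has the form $S\to S_\varepsilon$ after relabeling. By Lemma 4 and the Schwarz lemma,
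$$\|S_\varepsilon^t-S^t\|\le151n\cdot200n\,\varepsilon$$
if $\varepsilon\le1/(200n)$. For larger $\varepsilon$, this bound is trivial. Summing over the $n$ replacements proves this case.

In general, we may assume $\varepsilon\le1/4$. Clip the density of $M'-M$ to lie between $\pm\varepsilon$ times the density of $M$, and call the result $E_0$. Then $\|M'-M-E_0\|\le\eta$, so the row masses $e=E_01$ satisfy $|e|\le\min\{\varepsilon,\eta\}$. The kernel $M''=M+E_0-eM$ is Markov, with $|M''-M|\le2\varepsilon M$ and $\|M'-M''\|\le2\eta$. It is also $\beta/2$-minorized. Apply the first case to $M,M''$ and (2) to $M'',M'$. ■

## 4. One Quadrature Rule for All Horizons

In this section, we construct the rule and bound its error. Throughout, let
$$L=K^2/\sigma^2,\qquad R=1+4\sqrt D\,K^2,\qquad X=[-R,R]^D,$$
$$H=D(R+3)^2L,\qquad r=\frac{\rho}{2\sqrt H}.$$
For fixed $K$ and $\rho$, the length $r$ is a constant multiple of $\sigma$.

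### 4.1 Algorithm Sketch

Algorithm 1 applies a Gauss–Legendre rule of logarithmic order on cubes slightly wider than $\sigma$. The constant $C_0=C_0(D)$ is chosen in the proof of Theorem 9.

> **Algorithm 1** Stability regions for all times up to $T$
>
> **Input:** dynamics $P\in\mathcal G$, horizon $T\le\infty$, tolerance $\delta$, target region $\mathcal T$, success probability $1-\lambda$
>
> 1. Set $k=\lceil C_0\log(\min\{T,K/\sigma\}/\delta)\rceil$.
> 2. Divide $X$ into the coarsest grid of equal cubes with half-side $a\le\min\{r\sqrt k/5,\ \rho/4\}$.
> 3. Form $W$ from the product Gauss–Legendre rules with $k$ nodes per axis on these cubes.
> 4. For any $t\le T$, return $X_t^c=\{x:A^{t-1}P(x,\mathcal T)\ge1-\lambda+\delta\}$.

The discrete kernel $A$ is not a small perturbation of $P$. However, replacing the integral over one intermediate state by quadrature changes a two-step density only by a small relative amount. We make this replacement at every second step, then at the remaining steps, and apply Theorem 5 each time.

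### 4.2 Correctness of the Algorithm

Let $B(x,dy)=1_X(y)p(x,y)\,dy/Z_B(x)$, where $Z_B(x)=P(x,X)$. Put $\beta=e^{-4DL}$ and $\eta=e^{-7DL}$.

**Lemma 6** *Assume (1) on $\mathbb R^D$. Then $P(x,\mathbb R^D\setminus X)\le\eta$ for all $x$, and $P$ and $B$ are $\beta$-minorized. Furthermore, $B$ has a Harnack partition of size $n\le C(K^7/\sigma^2)^{2D}$.*

**Proof** The Gaussian tail bound gives
$$P(x,\mathbb R^D\setminus X)\le De^{-(R-1)^2/(2K^2\sigma^2)}=De^{-8DL}\le\eta.$$
For $|y|\le1$, we have $p(x,y)\ge(\sqrt{2\pi}K)^{-D}e^{-2DL}\ge\beta$, which gives the minorization.

For $y\in X$, the function $\log p(x,y)$ is $CR^2L$-Lipschitz in the $2D$ parameters $m_d(x)$ and $\log(s_d(x)/\sigma)$. These range over a box of side at most $2K$. Divide it into cells of side $c/(R^2L)$ and take preimages. Within each resulting set, $p(x,y)\le\sqrt2\,p(x',y)$ for all $y\in X$. Hence, $B(x,\cdot)\le2B(x',\cdot)$. ■

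The next lemma reduces all horizons to a condition on one and two steps.

**Lemma 7** *Assume (1) on $\mathbb R^D$, and let $W$ be a rule with nodes in $X$. Suppose that*
$$\Big|\int g\,dW-\int_Xg\,dy\Big|\le\varepsilon\int_{\mathbb R^D}g\,dy\tag{7}$$
*for all functions $g(y)=p(x,y)$ and $g(y)=p(x,y)p(y,x')$ with $x\in\mathbb R^D$, $x'\in X$. Then, with $n$ from Lemma 6,*
$$\operatorname{err}_T(W,P)\le C\min\{T,n^3\}\,\varepsilon+Ce^{-2L}.$$

**Proof** We may assume $\varepsilon':=\varepsilon+\eta\le1/4$. Then $Z_A$ and $Z_B$ lie within $\varepsilon'$ of $1$.

Let $M\in\{A,B\}$, and take $W$ or Lebesgue measure on $X$, respectively, as the reference measure. With $g(y)=p(x,y)p(y,x')$, the densities of $AM$ and $BM$ at $(x,x')$ are
$$(1+O(\varepsilon'))\int g\,dW\qquad\text{and}\qquad(1+O(\varepsilon'))\int_Xg\,dy.$$
By (7),
$$|AM-BM|\le C\varepsilon'BM+\Xi,\tag{8}$$
where $\Xi$ has density $C\int_{\mathbb R^D\setminus X}g\,dy$. The row masses of $\Xi$ equal $C\int_{\mathbb R^D\setminus X}p(x,y)Z_M(y)\,dy\le C\eta$.

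The kernel $BM$ inherits the Harnack partition and the minorization of $B$. Write $\approx$ for equality up to $C(n^3\varepsilon'+\eta/\beta)$ in norm, uniformly in the exponents. Theorem 5 gives $(AM)^j\approx(BM)^j$ for both choices of $M$. Therefore, for $j\ge1$,
$$A^{2j}\approx(BA)^j=B(AB)^{j-1}A\approx B^{2j-1}A,\qquad A^{2j+1}\approx B^{2j-1}AA\approx B^{2j}A.$$
We have $\|P-B\|\le2\eta$, and (2) gives $B^t\approx P^t$. For $t\ge2$, it follows that
$$A^{t-1}P\approx A^{t-1}B\approx B^{t-2}AB\approx B^t\approx P^t.$$
If $T\le n^3$, we use instead the identity
$$A^{t-1}B-B^t=\sum_{j=0}^{t-2}A^j(AB-BB)B^{t-2-j}.$$
By (8), its norm is at most $CT\varepsilon'$. In both cases, the terms containing $\eta$ total at most $C(L^{21D}\eta+\eta/\beta)\le Ce^{-2L}$. ■

Condition (7) asks for relative accuracy even when the two-step transition is exponentially unlikely. Analyticity provides it.

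**Lemma 8** *For $P\in\mathcal G$ and any $k\ge1$, the rule from steps 2 and 3 of Algorithm 1 satisfies (7) with $\varepsilon=Ce^{-k}$.*

**Proof** By (1), each $g$ in (7) is a positive constant times $e^{\Phi}$, where $\Phi$ is real at real points, holomorphic, and bounded by $2H$ on $\{|\operatorname{Re}y|\le R+1,\ |\operatorname{Im}y|<\rho\}$.

Take real $y,u$ with $|y|\le R+1/2$ and $|u|=1$. On the unit disk, the even part of $\tau\mapsto\Phi(y+\tau\rho u)-\Phi(y)$ is bounded by $4H$ and has a double zero at $0$. It is therefore bounded by $4H|\tau|^2$. For imaginary $\tau$, the even part equals the real part. Thus,
$$|g(y+iy')|\le g(y)\,e^{|y'|^2/r^2}\qquad(|y|\le R+\tfrac12,\ |y'|<\rho).\tag{9}$$

Let $Q$ be a grid cube and $3Q$ its concentric triple. Let $g_*$ be the maximum of $|g|$ on the polydisc of radius $2a$ about the center of $Q$. The mean value inequality on polydiscs of radius $a$, together with (9), gives
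$$\operatorname{vol}(Q)\,g_*\le Ce^{9a^2/r^2}\int_{3Q}g\le Ce^{9k/25}\int_{3Q}g.$$
By Cauchy's estimate along complex lines, the Taylor polynomial of total degree $2k-1$ approximates $g$ on $Q$ within $2\cdot4^{-k}g_*$. The rule integrates this polynomial exactly and has positive weights. Its error on $Q$ is therefore at most
$$C4^{-k}e^{9k/25}\int_{3Q}g\le Ce^{-k}\int_{3Q}g.$$
The cubes $3Q$ have bounded overlap, so summing proves the claim. ■

**Theorem 9** *There is $\delta_0(D)>0$ such that, for $e^{-1/\sigma^2}\le\delta\le\delta_0$, the rule of Algorithm 1 satisfies $\operatorname{err}_T(W,P)\le\delta$ for all $P\in\mathcal G$. It has at most*
$$C\Big(\frac{K^5}{\rho\sigma}\Big)^D\log^{D/2}\frac{\min\{T,K/\sigma\}}\delta$$
*nodes. Every $x\in X_t^c$ satisfies $P^t(x,\mathcal T)\ge1-\lambda$, and $X_t^c$ contains every $x$ with $P^t(x,\mathcal T)\ge1-\lambda+2\delta$.*

**Proof** Lemmas 6 to 8 give
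$$\operatorname{err}_T\le C\min\{T,K/\sigma\}^{42D}e^{-k}+C\delta^2.$$
This is at most $\delta$ for large $C_0$ and small $\delta_0$. The number of nodes per axis is at most $Ck\big(R/(r\sqrt k)+R/\rho\big)$. Since $k\le CL$, this is at most $CK^5\sqrt k/(\rho\sigma)$. The claims about $X_t^c$ follow from the error bound. ■

### 4.3 Lipschitz Dynamics

Clipped controllers and Matérn covariances do not give analytic dynamics. Lemma 7 still applies, because $n$ does not grow when the rule is refined.

**Theorem 10** *Partition $X$ into cells of diameter at most $h$. Place nodes in each cell, with positive weights that sum to its volume. Then, for all $P\in\mathcal L$,*
$$\operatorname{err}_\infty(W,P)\le CK^{42D+6}\sigma^{-12D-2}\Lambda h+Ce^{-2L}.$$

**Proof** For each $g$ in (7), the function $\log g$ is $C\Lambda R^2L$-Lipschitz on $X$. If $\Lambda R^2Lh\le1$, then (7) holds with $\varepsilon=C\Lambda R^2Lh$, and Lemma 7 applies. Otherwise, the bound is trivial. ■

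## 5. The Necessary Number of Nodes

In this section, we show that Theorem 9 is optimal in $\sigma$, $\delta$ and $T$. Let $W$ be an arbitrary rule with $N$ nodes and $\operatorname{err}_T(W,P)\le\delta$ for all $P\in\mathcal G$. We assume $T\ge2$ and $e^{-1/\sigma^2}\le\delta\le\delta_0$. We decrease $\delta_0(D)$ whenever needed, which also forces $\sigma$ to be small.

### 5.1 Test Systems

From now on, lengths are measured in units of $\sigma$. Let $\Omega=[-\frac1{2\sigma},\frac1{2\sigma}]^D$ and define $\tau(x)=\tanh(2\sigma x)/(2\sigma)$ coordinatewise. For a center $o\in\Omega$ and a drift $b\in\mathbb R^D$, consider
$$x\ \longmapsto\ \mathcal N\big(o+\tau(x-o+b),\ I\big).\tag{10}$$
In the original units, these systems belong to $\mathcal G$, since $|\tanh|\le1$ on the strip of half-width $\pi/4$. They are nearly translations around $o$, because $|\tau(x)-x|\le2\sigma^2|x|^3$.

Let $\phi$ be the standard Gaussian density and put
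$$Z=W*\phi,\qquad g=\log Z,\qquad\Pi(y,d\xi)=\frac{\phi(\xi-y)\,W(d\xi)}{Z(y)}.$$
The quadrature kernel of (10) is $\Pi(o+\tau(x-o+b),\cdot)$.

The idea of the proof is that discrete nodes slow down a weak drift. The resulting lag grows linearly in time, whereas the true distribution spreads only like the square root of time. Uneven weights can compensate for the lag in one direction, but not in both.

### 5.2 Two Steps Ahead

We first turn accuracy after Gaussian smoothing into a count of nodes.

**Lemma 11** *Let $\lambda$ be a $C$-Lipschitz probability density with $\lambda\ge c$ on $[-1,1]^D$. Let $\lambda'$ be a finitely supported probability measure with $\|\lambda'*\phi-\lambda*\phi\|\le\epsilon$. If $\epsilon$ is small enough, then $\lambda'$ has at least $c'\log^{D/2}(1/\epsilon)$ atoms in $[-1,1]^D$.*

**Proof** Fix a nonzero Schwartz function $\vartheta\ge0$ whose Fourier transform is supported in the Euclidean unit ball. Choose $a$ so large that $q(u)=(a^2-|u|_2^2)\vartheta(u)$ has positive integral. The Fourier transform of $q$ is supported in the same ball.

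The Fourier transforms of $\lambda$ and $\lambda'$ differ by at most $\epsilon e^{|\omega|_2^2/2}$ at frequency $\omega$. With $\kappa=\sqrt{\log(1/\epsilon)}$ and $y_0\in[-1,1]^D$, we obtain
$$\int q(\kappa(y-y_0))\,\lambda'(dy)=\kappa^{-D}\Big(\lambda(y_0)\int q+O(1/\kappa)\Big)+O(e^{-\kappa^2/2})>0.$$
Since $q\le0$ outside the ball of radius $a$, there is an atom within $a/\kappa$ of $y_0$. Packing disjoint balls of this radius into $[-1,1]^D$ proves the claim. ■

**Lemma 12** *We have $N\ge c\sigma^{-D}\log^{D/2}(1/\delta)$. Moreover, for $y\in\frac34\Omega$ and $|u|\le1/(8\sigma)$,*
$$\int e^{u\cdot(\xi-y)}\,\Pi(y,d\xi)\le e^{C(1+|u|^2)}.\tag{11}$$
*On $\frac34\Omega$, the derivatives of $g$ of orders one to three are bounded by $C$, and $y\mapsto\Pi(y,\cdot)$ is $C$-Lipschitz in total variation.*

**Proof** Start (10) at $o$ with $b=0$. Let $\lambda$ and $\lambda'$ be the images of $\mathcal N(o,I)$ and $\Pi(o,\cdot)$ under $\xi\mapsto\tau(\xi-o)$. Accuracy at time $2$ means $\|\lambda'*\phi-\lambda*\phi\|\le\delta$.

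The density of $\lambda$ at $\tau(x)$ is $\phi(x)\prod_d\cosh^2(2\sigma x_d)$. It satisfies the assumptions of Lemma 11 uniformly for small $\sigma$. So there are at least $c\log^{D/2}(1/\delta)$ nodes within distance $2$ of every $o\in\Omega$. This proves the first claim.

The same accuracy shows that $\lambda'$ has mass at least $1/2$ in a ball of radius $C$ about $0$. Hence, $\Pi(y,\{|\xi-y|\le C\})\ge1/2$ for all $y\in\Omega$. Combine this with the identity
$$\int e^{u\cdot(\xi-y)}\,\Pi(y,d\xi)=e^{|u|_2^2/2}\,\frac{Z(y+u)}{Z(y)}.\tag{12}$$
We get $Z(y+u)\ge cZ(y)$ for $y\in\Omega$ and $|u|\le1$. Chaining along segments gives $|g(y)-g(y')|\le C(1+|y-y'|)$ on $\Omega$, and (12) then yields (11).

By (12), the first three cumulants of $\xi-y$ under $\Pi(y,\cdot)$ are $\nabla g$, $I+\nabla^2g$ and $\nabla^3g$. They are bounded by (11). The last claim follows from $\nabla_y\Pi(y,d\xi)=(\xi-y-\nabla g(y))\,\Pi(y,d\xi)$. ■

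### 5.3 Long Horizons

To measure how discrete the rule is near a point, we split each step in two. Let $\psi$ be the density of $\mathcal N(0,I/2)$ and define
$$v=W*\psi,\qquad r_y(z)=\frac{\psi(z-y)\,v(z)}{Z(y)},\qquad I_d(y)=\int(\partial_d\log v)^2\,r_y\,dz.$$

**Lemma 13** *Let $y\in\frac34\Omega$.*

*(i) For each $d$, there is a function $f$, independent of the choice of $y$, with $f(\xi,\xi')=-f(\xi',\xi)$ and*
$$\partial_d^2g(y)+I_d(y)\le\int f(y,\xi)\,\Pi(y,d\xi),\qquad\int f(y,\xi)^2\,\Pi(y,d\xi)\le C.$$

*(ii) Suppose that for every $d$ some $y'\in\frac34\Omega$ satisfies $|y'-y|\le C$ and $I_d(y')\le\epsilon$. If $\epsilon$ is small enough, at least $c\log^{D/2}(1/\epsilon)$ nodes lie within distance $1$ of $y$.*

**Proof** Give $(z,\xi)$ the joint law $\psi(z-y)\psi(z-\xi)\,dz\,W(d\xi)/Z(y)$. Its marginals are $r_y$ and $\Pi(y,\cdot)$, and
$$z\mid\xi\sim\mathcal N\Big(\frac{y+\xi}2,\frac I4\Big),\qquad\nabla\log v(z)=2\,\mathbb E[\xi-z\mid z].\tag{13}$$
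Jensen's inequality and (11) give $\mathbb E|\nabla\log v(z)|^4\le C$.

(i) Set $f(y,\xi)=2(\xi_d-y_d)\,\mathbb E[\partial_d\log v(z)\mid\xi]$, using the Gaussian law in (13). This law is symmetric in $y$ and $\xi$, so $f$ is antisymmetric. The second moment of $f$ is bounded by the Cauchy–Schwarz inequality. Conditioning on $z$ gives
$$\mathbb Ef=I_d(y)+\frac1{Z(y)}\int2(z_d-y_d)\,\psi(z-y)\,\partial_dv(z)\,dz=I_d(y)+\frac{\partial_d^2Z(y)}{Z(y)}.$$
Finally, $\partial_d^2Z/Z=\partial_d^2g+(\partial_dg)^2$.

(ii) We have $r_y/r_{y'}\le Ce^{2(y-y')\cdot(z-y')}$. By (11) and (13), this ratio has a bounded fourth moment under $r_{y'}$. The Cauchy–Schwarz inequality yields
$$I_d(y)\le I_d(y')^{1/2}\Big(\int(\partial_d\log v)^2(r_y/r_{y'})^2\,r_{y'}\Big)^{1/2}\le C\epsilon^{1/2}.$$
The inequalities of Gross and Pinsker now give $\|r_y-\psi(\cdot-y)\|\le C\epsilon^{1/4}$. By (13), the variable $2z-y$ has law $\Pi(y,\cdot)*\phi$. This law is therefore within $C\epsilon^{1/4}$ of $\mathcal N(y,I)*\phi$, and Lemma 11 applies. ■

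The key step is that accuracy over $\ell$ steps forces $I_d$ to be polynomially small in $\ell$. Put $\ell=\lfloor\min\{T,\sigma^{-1/5}\}\rfloor$. For $o\in\frac12\Omega$, let $Q$ and $Q^+$ be the cubes centered at $o$ with half-sides $\ell^2$ and $2\ell^2$. For large $\ell$, the unit neighborhood of $Q^+$ lies in $\frac34\Omega$.

**Lemma 14** *Let $\ell$ be larger than a suitable constant, and fix $d$. Then all of $Q$, except a fraction $1/(2D)$ of its volume, lies within distance $C$ of the set*
$$V_d=\{y\in Q^+:I_d(y)\le C\ell^{-1/20}\}.$$

**Proof** Put $\gamma=1/(8D)$, $b_0=\ell^{-1/5}$ and $b=\pm b_0e_d$.

*Step 1: the forward path.* Define a law $\mathbb Q$ on paths as follows. The point $x_0$ is uniform on $Q$, then $x_{t+1}\sim\Pi(x_t+b,\cdot)$ for $t\le\ell-2$, and finally $x_\ell\sim\mathcal N(x_{\ell-1}+b,I)$.

By (11), with probability at least $1-C\ell e^{-\sqrt\ell}$ all steps have length at most $\sqrt\ell$. Such a path stays in $Q^+$. There, replacing $\tau$ by the identity changes a transition by at most $C\sigma^2\ell^6\le C\ell^{-4}$ in total variation. The same estimates hold for the exact chain. Accuracy of the rule for (10) therefore implies
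$$\big\|\operatorname{Law}_{\mathbb Q}(x_{t-1}+b\mid x_0)*\phi-\mathcal N(x_0+tb,\,tI)\big\|\le\delta+C\ell^{-3}\tag{14}$$
for all $x_0\in Q$ and $1\le t\le\ell$.

Let $\mathcal E$ be the event that all steps have length at most $\sqrt\ell$ and $|x_\ell-x_0-\ell b|\le C\sqrt\ell$. For suitable constants, (14) gives $\mathbb Q(\mathcal E\mid x_0)\ge1-\gamma$ for every $x_0$. Define $\mathbb Q'$ by keeping $x_0$ uniform and conditioning the rest of the path on $\mathcal E$. Then $\mathbb Q'\le2\mathbb Q$.

Let $J$ be the average of the laws of $(x_t,x_{t+1})$ under $\mathbb Q'$ over $1\le t\le\ell-2$. Let $\mu$ be its first marginal.

*Step 2: the backward path.* Define $\bar{\mathbb Q}$ by taking $x_\ell$ uniform on $Q^+$, then $x_{t-1}\sim\Pi(x_t-b,\cdot)$ for $t\ge2$, and finally $x_0\sim\mathcal N(x_1-b,I)$. The weights and Gaussian factors cancel in the likelihood ratio. On $\mathcal E$, we get
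$$\begin{aligned}\log\frac{d\mathbb Q}{d\bar{\mathbb Q}}&=D\log2+\sum_{t=2}^{\ell}g(x_t-b)-\sum_{t=0}^{\ell-2}g(x_t+b)\\&=\sum_{t=0}^{\ell-2}\big[g(x_t-b)-g(x_t+b)\big]+2\big[g(x_0+\ell b)-g(x_0)\big]+O(\sqrt\ell).\end{aligned}$$
Taylor's formula and Lemma 12 give
$$g(x-b)-g(x+b)=-2b\cdot\nabla g(x+b)+2b_0^2\,\partial_d^2g(x)+O(b_0^3).$$
Under $\mathbb Q$, the variables $x_{t+1}-x_t-b-\nabla g(x_t+b)$, $t\le\ell-2$, are martingale differences. Stopped after the first step longer than $\sqrt\ell$, their sum has second moment $O(\ell)$. Using $\mathbb Q'\le2\mathbb Q$ and the definition of $\mathcal E$, we obtain
$$\mathbb E_{\mathbb Q'}\sum_{t=0}^{\ell-2}\nabla g(x_t+b)=O(\sqrt\ell).$$
Put $\Gamma_b=\mathbb E[g(x_0+\ell b)-g(x_0)]$. Since $\ell b_0^3\le\sqrt\ell$, these estimates show that
$$0\le\operatorname{KL}(\mathbb Q'\|\bar{\mathbb Q})=2\Gamma_b+2\ell b_0^2\,\mu(\partial_d^2g)+O(\sqrt\ell).\tag{15}$$
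As $g$ is Lipschitz, this divergence is in particular at most $C\ell b_0$.

*Step 3: approximate symmetry.* Let $J_0(dy,d\xi)=\mu(dy)\Pi(y,d\xi)$, and let $^\top$ denote the exchange of coordinates. By the chain rule and convexity of relative entropy,
$$(\ell-2)\operatorname{KL}\big(J\,\|\,\mu(dy)\Pi(y+b,d\xi)\big)\le\operatorname{KL}(\mathbb Q'\|\mathbb Q)\le\log2.$$
Pinsker's inequality and Lemma 12 give $\|J-J_0\|\le Cb_0$.

Apply the same argument backward in time, with $\bar{\mathbb Q}$ in place of $\mathbb Q$. The two marginals of $J$ differ by $O(1/\ell)$, so we get $\|J^\top-J_0\|\le C\sqrt{b_0}$. Hence, $\|J_0-J_0^\top\|\le C\sqrt{b_0}$. Lemma 13(i) and the Cauchy–Schwarz inequality yield
$$\mu(\partial_d^2g)+\mu(I_d)\le\frac12\int f\,d(J_0-J_0^\top)\le Cb_0^{1/4}.$$
Inserting this into (15), with $\ell b_0^2=\ell^{3/5}$, gives
$$\mu(I_d)\le\ell^{-3/5}\,\Gamma_b+C\ell^{-1/20}.\tag{16}$$

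*Step 4: both directions.* The function $h(x)=g(x+\ell b)-g(x)$ is $O(\ell)$ on $Q\cup(Q-\ell b)$. The laws of $x_0$ and $x_0-\ell b$ differ by $O(1/\ell)$. Thus,
$$\Gamma_b+\Gamma_{-b}=\mathbb Eh(x_0)-\mathbb Eh(x_0-\ell b)=O(1).$$
Choose the sign of $b$ for which $\Gamma_b\le C$. By (16), there is a time $t\le\ell-2$ with $\mathbb E_{\mathbb Q'}I_d(x_t)\le C\ell^{-1/20}$.

With a large enough constant in the definition of $V_d$, Markov's inequality gives $\mathbb Q'(x_t\in V_d)\ge1-\gamma$. Hence, $\mathbb Q(x_t\in V_d)\ge1-2\gamma$. The measure $\operatorname{Law}_{\mathbb Q}(x_t+b)*\phi$ then has mass at least $1-3\gamma$ within distance $C$ of $V_d$. By (14), this measure is within $\delta+C/\ell\le\gamma$ of the uniform distribution on $Q$. Since $4\gamma=1/(2D)$, the claim follows. ■

We can now prove the main result.

**Theorem 15** *There are constants $c,C,\delta_0>0$, depending only on $D$, such that for $e^{-1/\sigma^2}\le\delta\le\delta_0$ and $2\le T\le\infty$,*
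$$c\,\sigma^{-D}\log^{D/2}\frac{\min\{T,1/\sigma\}}\delta\ \le\ N(\sigma,\delta,T)\ \le\ C\Big(\frac{K^5}{\rho\sigma}\Big)^D\log^{D/2}\frac{\min\{T,K/\sigma\}}\delta.$$
*For fixed $D$, $K$ and $\rho$, the two bounds agree up to a constant factor.*

**Proof** The upper bound is Theorem 9. For the lower bound, note that $\log\min\{T,1/\sigma\}\le5\log(\ell+1)$. If $\ell$ is bounded by a constant, Lemma 12 suffices.

Otherwise, Lemma 14 shows that at least half of $Q$ lies within distance $C$ of each of $V_1,\dots,V_D$. By Lemma 13(ii), every such point has at least $c\log^{D/2}\ell$ nodes within distance $1$. Integrating over these points, we find at least $c\operatorname{vol}(Q)\log^{D/2}\ell$ nodes in $Q^+$.

There are at least $c\sigma^{-D}/\operatorname{vol}(Q)$ disjoint cubes $Q^+$ with centers in $\frac12\Omega$. Thus, $N\ge c\sigma^{-D}\log^{D/2}\ell$. Together with Lemma 12, this proves the lower bound. ■

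## 6. Conclusion

We close with a summary of the results and their limits.

### 6.1 Summary of Contributions

We determined, up to constants, how many nodes normalized quadrature needs for analytic GP dynamics. At fixed accuracy, a short horizon needs a bounded number of nodes per standard deviation along each axis. All horizons together need order $\sqrt{\log(1/\sigma)}$, and this many suffice even when mixing is exponentially slow. One rule therefore certifies stability regions for every horizon and every policy that keeps the closed loop in the class. It also approximates the limiting distribution. For Lipschitz dynamics, the same holds with a number of nodes polynomial in $1/\sigma$.

### 6.2 Discussion and Next Steps

The lower bound concerns rules chosen for the whole class. A rule adapted to one system and one starting state may be smaller. The exponent in Theorem 10 and the dependence on $K$ have not been optimized. The latter matters when the predictive variance varies strongly over the state space, and our constants are too large to serve as practical tolerances.

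Finally, the results describe the Markov model, in which the GP prediction is sampled afresh at each step. Drawing one function and iterating it gives a different process (Hewing et al., 2020), to which they do not apply.
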